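# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE GMED ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiggins' minimum entropy deconvolution (MED) seeks a filter whose output has the largest varimax norm. Tang and Wang extended his iteration to the norms $V_2^p$, $p>2$, and proved that, from any initial point, every convergent subsequence of the iterates tends to a stationary point. We prove this theorem from one inequality, obtained in a few lines from the product rule, Pythagoras' theorem and the triangle inequality. The inequality bounds the gradient directly, so the proof needs no continuity of the iteration map, no rescaling of the iterates and no equality case of an inequality.

## §1 Introduction

Minimum entropy deconvolution, due to Wiggins [1], filters an observed signal so that the output $Y$ is as spiky as possible. Its generalized form (GMED) measures spikiness by

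$$V_2^p=R^p,\qquad R(Y)=\frac{\|Y\|_p}{\|Y\|_2},\qquad p>2, \tag{1.1}$$

and Wiggins' case is $p=4$. Tang and Wang [2] proved that all limit points of the associated iteration $Y\mapsto J(Y)$ are stationary. Their proof passes through five lemmas and three preliminary theorems.

Shorter arguments are known. Up to scaling, the iteration is an instance of Boyd's power method for matrix norms [3,4]. Mboup and Regalia [5] interpreted the same iteration in blind equalization as a gradient search and proved convergence in that way. The shortest argument known to us is the convexity argument of Journée, Nesterov, Richtárik and Sepulchre [6, Theorem 1] and of Luss and Teboulle [7, Theorem 6], who trace it to Mangasarian. A related recent argument for norms on Banach spaces appears in [8]. In [6,7] the increase of a convex objective is bounded below by an auxiliary gap function, and the gaps are summed. To obtain the theorem of [2] from this, one must also

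1. move the iterates to the Euclidean unit sphere, and move their limits back;
2. identify each step as the maximizer of a linear function on that sphere;
3. pass to the limit in the gap, and use the equality case of the Cauchy–Schwarz inequality to get an eigenvector equation;
4. differentiate the quotient (1.1), to see that this equation means stationarity.

In this paper the differentiation is done first, and steps 1–3 disappear together with the gap function. The product rule splits the gradient of the $p$-norm into two orthogonal parts, which leads to

$$R(J(Y))^2\ \ge\ R(Y)^2+\|Y\|_2^2\,\|\nabla R(Y)\|_2^2 . \tag{1.2}$$

Here the gradient is taken within the space of filter outputs. Since $R\le1$, summing (1.2) shows that the gradient itself tends to zero.

The ingredients are classical. The splitting (3.2) below is the usual formula for the gradient of a support function [9], and it expresses the gradient-search viewpoint of [5]. The bound (3.4) is the monotonicity step of the power method [3,4,6], and the summation is as in [6,7]. Our contribution is the shortcut that results from combining (3.4) with the exact identity (3.3). We have not seen it elsewhere, although we have not checked the full texts of [3–5]. No result of these works is assumed below.

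## §2 The Varimax Norm and Its Iterative Procedure

We keep the notation of [2]. All vectors are real, $\tau$ denotes transposition, and $p>2$ is a fixed real number. For $Y\in\mathbb R^n$, the vector $Y^{p-1}$ has components $y_i|y_i|^{p-2}$.

A filter $F\in\mathbb R^l$ has output $Y=XF$, where $X$ is the $n\times l$ convolution matrix of a nonzero signal. We use only that $X$ has rank $l$. Put $E=\operatorname{Im}X$, and let $K=X(X^\tau X)^{-1}X^\tau$ be the orthogonal projection onto $E$.

**Definition 2.1.** *For $Y\in E\setminus\{0\}$ and $F\ne0$, set*

$$N(Y)=\|Y\|_p,\qquad R(Y)=\frac{N(Y)}{\|Y\|_2},\qquad V_2^p(F)=R(XF)^p .$$

*An output $Y=XF$ is called stationary if $\nabla V_2^p(F)=0$.*

The functions $N$ and $R$ are continuously differentiable on $E\setminus\{0\}$. Their gradients are always taken within $E$, that is, they are the ordinary gradients multiplied by $K$. Thus

$$\nabla N(Y)=\|Y\|_p^{1-p}\,KY^{p-1},\qquad \nabla V_2^p(F)=p\,R(Y)^{p-1}X^\tau\nabla R(Y)\quad (Y=XF). \tag{2.1}$$

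We also have $0<R\le1$, because $p>2$, and $R(tY)=R(Y)$ for $t>0$.

Let $D=\{Y\in E:\|Y\|_\infty=1\}$. The procedure of [2] is

$$\text{GMED}:\qquad Y_{(0)}\in D,\qquad Y_{(k+1)}=J(Y_{(k)}),\qquad J(Y)=\frac{KY^{p-1}}{\|KY^{p-1}\|_\infty}.$$

By (2.1), $J(Y)$ is the positive multiple of $\nabla N(Y)$ that lies in $D$. The next lemma shows in passing that $\nabla N(Y)\neq0$, so the procedure never breaks down.

## §3 Proof of Global Convergence

**Lemma 3.1.** *For every $Y\in D$, the vector $J(Y)$ is well defined, and*

$$R(J(Y))^2\ \ge\ R(Y)^2+\|Y\|_2^2\,\|\nabla R(Y)\|_2^2 . \tag{3.1}$$

*Proof.* Let $G=\nabla N(Y)$. The product rule, applied to $N=R\,\|\cdot\|_2$, gives

$$G=R(Y)\,\frac{Y}{\|Y\|_2}+\|Y\|_2\,\nabla R(Y). \tag{3.2}$$

Since $R$ is constant along rays, $\nabla R(Y)$ is orthogonal to $Y$. Hence

$$\|G\|_2^2=R(Y)^2+\|Y\|_2^2\,\|\nabla R(Y)\|_2^2>0, \tag{3.3}$$

and $J(Y)$ is well defined. The derivative of $N$ at $Y$ in the direction $G$ is $\|G\|_2^2$, so the triangle inequality for $N$ gives

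$$\|G\|_2^2=\lim_{t\downarrow0}\frac{N(Y+tG)-N(Y)}{t}\le N(G).$$

Dividing by $\|G\|_2$, we get

$$\|G\|_2\le R(G)=R(J(Y)). \tag{3.4}$$

Now (3.3) and (3.4) give (3.1). ∎

**Theorem 3.1** (Global convergence; Theorem 3.2 of [2]). *Let $p>2$, and let $\{Y_{(k)}\}$ be generated by GMED from any $Y_{(0)}\in D$. Then $\{Y_{(k)}\}$ has a convergent subsequence, and the limit of every convergent subsequence is a stationary point of $V_2^p$.*

*Proof.* Sum (3.1) along the iteration. Since $\|Y_{(k)}\|_2\ge\|Y_{(k)}\|_\infty=1$ and $R\le1$,

$$\sum_{k=0}^\infty\|\nabla R(Y_{(k)})\|_2^2\le1. \tag{3.5}$$

Therefore $\nabla R(Y_{(k)})\to0$. The iterates lie in the compact set $D$, on which $\nabla R$ is continuous. So limit points exist, and each limit point $Y_*=XF_*$ satisfies $\nabla R(Y_*)=0$. By (2.1), $\nabla V_2^p(F_*)=0$. ∎

This completes the proof of the main theorem. The accompanying statements of [2], on strict ascent and on fixed points, come from the same lemma.

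**Corollary 3.1.** *For $Y\in D$ we have $R(J(Y))\ge R(Y)$, with equality if and only if $J(Y)=Y$. Every limit point $Y_*$ of a GMED sequence satisfies $J(Y_*)=Y_*$.*

*Proof.* The inequality is contained in (3.1), and it is an equality if $J(Y)=Y$. Conversely, equality forces $\nabla R(Y)=0$ by (3.1). Then (3.2) makes $G$ a positive multiple of $Y$, so $J(Y)=Y$. This last step also applies to $Y_*$, since $\nabla R(Y_*)=0$. ∎

As in [2], global convergence here refers to all convergent subsequences, from every initial point. Convergence of the whole sequence is not asserted. The proof does give a rate at no extra cost: by (3.5), for every $M\ge1$,

$$\min_{0\le k<M}\|\nabla R(Y_{(k)})\|_2\le M^{-1/2},$$

whatever the signal, the dimensions, the initial point and the exponent $p>2$.

## References

[1] R. A. Wiggins, Minimum entropy deconvolution, *Geoexploration*, **16** (1978), 21–35.

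[2] Tang Jin and Wang Cheng-shu, The global convergence of the GMED iterative algorithm, *J. Comput. Math.*, **9**:1 (1991), 125–133.

[3] D. W. Boyd, The power method for $\ell^p$ norms, *Linear Algebra Appl.*, **9** (1974), 95–101.

[4] N. J. Higham, Estimating the matrix $p$-norm, *Numer. Math.*, **62** (1992), 539–555.

[5] M. Mboup and P. A. Regalia, A gradient search interpretation of the super-exponential algorithm, *IEEE Trans. Inform. Theory*, **46**:7 (2000), 2731–2734.

[6] M. Journée, Yu. Nesterov, P. Richtárik and R. Sepulchre, Generalized power method for sparse principal component analysis, *J. Mach. Learn. Res.*, **11** (2010), 517–553. Theorem numbering follows arXiv:0811.4724.

[7] R. Luss and M. Teboulle, Conditional gradient algorithms for rank-one matrix approximations with a sparsity constraint, *SIAM Review*, **55**:1 (2013), 65–98. Theorem numbering follows arXiv:1107.1163.

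[8] J. Laubmann, M. Friedrich and D. Tenbrinck, A dual-norm power method for nonlinear eigenproblems and an application to submodular set functions, arXiv:2612.11375, 2026.

[9] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press, 2014.
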